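# Global Lipschitzian Substitutes for the Fenchel Biconjugacy and the Geometry of the Norm

Claude

*Autonomous unpublished manuscript*

We study the infimum $\lambda(X)$ of the Lipschitz rates of the retractions of the space of bounded positively homogeneous functions onto the cone of support functions of a real Banach space $X$. Kovalev proved that $\lambda(X)\le 2e$ and $\lambda(\ell_2)=\sqrt{8e}$. We show that $\lambda(X)\ge\sqrt{8e}$ for every infinite dimensional $X$, which answers a question of Przesławski and Yost in sharp form. We also show that $\lambda(X)=2e$ if $X$ is not superreflexive and that $\lambda(X)<2e$ if $X$ is uniformly convex. The results are applied to the Minkowski difference.

*Keywords:* Biconjugate, support function, Lipschitz retraction, Hausdorff distance, Minkowski difference, superreflexivity

*2020 Mathematics Subject Classification:* 46B07, 46B20, 51F30, 52A07, 54B20

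Let $X$ be a nonzero real Banach space, and let $U$ and $U^*$ be the closed unit balls of $X$ and $X^*$. We write $H$ for the space of positively homogeneous functions $f:X^*\to\mathbb R$ with $\|f\|:=\sup_{U^*}|f|<\infty$, and $\mathcal C(X)$ for the family of nonempty closed bounded convex subsets of $X$, with the Hausdorff distance $d$. The support functions $h_C(u):=\sup_{x\in C}\langle u,x\rangle$ of these sets form a closed convex cone $\Sigma\subset H$, and $\|h_C-h_D\|=d(C,D)$.

The biconjugacy $f\mapsto f^{**}$ is the usual way of passing from $H$ to $\Sigma$. For a finite dimensional Euclidean space, Penot [8] proved that it is locally Lipschitzian at the functions which are positive definite up to a linear form. He deduced a similar property of the Minkowski difference. Neither statement has a global version (see Section 2). One is thus led to allow other retractions, and to set
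$$\lambda(X):=\inf\{\operatorname{Lip}R:\ R:H\to\Sigma,\ R(h)=h\ \text{ for all }h\in\Sigma\}.$$
Is the Euclidean norm the most favorable one for this purpose? Which norms are the least favorable?

The number $\lambda(X)$ is the absolute Lipschitz retract constant of $\mathcal C(X)$. Using a construction of Isbell [3], Lindenstrauss [6] bounded it by $12$, and Przesławski and Yost [10] lowered the bound to $8$. Recently Kovalev [5, Theorems 1.1 and 1.2] proved that
$$\lambda(X)\le 2e\ \text{ for every }X,\qquad \lambda(X)\le\lambda(\ell_2)=\sqrt{8e}\ \text{ for every Hilbert space }X. \tag{1}$$
He also constructed a reflexive space for which $\lambda(X)=2e$. Much less was known about lower estimates for a general space. Przesławski and Yost showed that $\lambda(X)\ge2$ for the classical spaces and asked whether this holds for every infinite dimensional $X$. The question is listed as open in [5, Question (a)].

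We prove the following results.

* One has $\lambda(X)\ge\sqrt{8e}=4.66\ldots$ for every infinite dimensional $X$. The infimum of $\lambda$ over the spaces of dimension $m$ tends to $\sqrt{8e}$ as $m\to\infty$ (Proposition 1.3).
* One has $\lambda(X)=2e=5.43\ldots$ whenever $X$ is not superreflexive, for instance for $c_0$, $\ell_1$, $\ell_\infty$, $C[0,1]$ and $L_1[0,1]$ (Proposition 1.5).
* One has $\lambda(X)<2e$ whenever $X$ is uniformly convex. Hence $X$ is superreflexive if and only if $\lambda<2e$ for some equivalent norm (Proposition 1.6 and Corollary 1.7).
* The values of $\lambda$ on the equivalent norms of $\ell_2$ fill the interval $[\sqrt{8e},2e]$ (Proposition 1.8).

In [5], lower estimates pass from a subspace to the whole space through a projection of norm one. In general, Dvoretzky's theorem gives no such projection. It does give almost Euclidean quotients, but the inverse image of a bounded set under a quotient map is unbounded. Lemma 1.2 removes this obstacle.

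## 1. Global Lipschitz behavior

Since $H$ is isometric to the space of all bounded functions on the unit sphere of $X^*$, McShane's formula extends $H$-valued Lipschitzian maps without increasing their rate. Hence $\lambda(X)$ is the infimum of the numbers $L$ such that every nonexpansive map from a subset of a metric space into $\mathcal C(X)$ has an extension of rate $L$ to the whole space. In particular, if $X'$ is $X$ with another norm, then
$$\|\cdot\|'\le\|\cdot\|\le K\|\cdot\|'\quad\Longrightarrow\quad K^{-1}\lambda(X)\le\lambda(X')\le K\lambda(X). \tag{2}$$

We shall use the tree criterion of [5], written in terms of support functions. Let $T$ be a finite tree whose edges $a$ have lengths $\ell_a>0$, and let $d_T$ be its path distance. One leaf $o$ is taken as the root, and $I$ is the set of the other leaves. Given $(u_i)_{i\in I}$ in $X^*$, we write $u_a$ for the sum of the $u_i$ over the leaves $i$ which the edge $a$ separates from $o$.

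A *configuration* in $X$ consists of such a tree, such a family $(u_i)$, and sets $A_j\in\mathcal C(X)$, $j\in I\cup\{o\}$, with $d(A_j,A_k)\le d_T(j,k)$. Its *gain* and its *cost* are
$$g:=h_{A_o}\Big(\sum_{i\in I}u_i\Big)-\sum_{i\in I}h_{A_i}(u_i),\qquad c:=\sum_a\ell_a\|u_a\|.$$
Both depend continuously on $(u_i)$, and both are invariant under a common translation of the sets.

**Lemma 1.1** (Kovalev [5, Proposition 3.1 and the comment after it]).

(a) *Every configuration in $X$ satisfies $g\le\lambda(X)c$.*

(b) *If $X$ is reflexive, $L\ge1$, and $g\le Lc$ for every configuration in $X$, then $\lambda(X)\le L$.*

We recall the argument for (a), which will be needed again. Let $G$ be an extension of rate $L$ of $j\mapsto A_j$ to the vertices of $T$. If the edge $a$ leads away from the root, from $s$ to $t$, then $h_{G(s)}(u_a)\le h_{G(t)}(u_a)+L\ell_a\|u_a\|$. If $t\notin I$, then $h_{G(t)}(u_a)\le\sum_{a'}h_{G(t)}(u_{a'})$, where $a'$ runs over the edges leaving $t$. Adding these inequalities gives $g\le Lc$.

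The next lemma carries a configuration from one space to another using only information on the functionals. The idea is to lift the displacements between the sets one at a time, adding at each step a small drift which decreases all the functionals. After a bounded number of steps no further displacement is needed, so the lifted sets are bounded.

**Lemma 1.2.** *Let $(T,(u_i),(A_j))$ be a configuration with gain $g$ in a Banach space $Y$. Let $(v_i)_{i\in I}$ be a linearly independent family in $X^*$ such that*
$$\Big\|\sum_it_iu_i\Big\|\le\Big\|\sum_it_iv_i\Big\|\qquad\forall t\in\mathbb R^I. \tag{3}$$
*Let $\kappa>1$, and let $\kappa T$ be $T$ with its lengths multiplied by $\kappa$. Then there are $B_j\in\mathcal C(X)$ such that $(\kappa T,(v_i),(B_j))$ is a configuration with gain at least $g$. Consequently*
$$g\le\lambda(X)\sum_a\ell_a\|v_a\|. \tag{4}$$

**Proof.** Call $x\in X$ a *lift* of $y\in Y$ if $\langle v_i,x\rangle=\langle u_i,y\rangle$ for all $i\in I$. By (3) and Helly's lemma, for each $r>\|y\|$ there is a lift of $y$ in $rU$.

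Choose $\varepsilon>0$ with $2\varepsilon\le(\kappa-1)\min_a\ell_a$. By linear independence, there are $z\in\varepsilon U$ and $\delta>0$ such that $\langle v_i,z\rangle=\delta$ for all $i$. Set $A:=\bigcup_jA_j$ and $D:=\operatorname{diam}T+2\varepsilon$, and fix $r>\sup_{y\in A}\|y\|$. Choose an integer $N\ge1$ such that
$$\langle u_i,y\rangle-N\delta\le h_{A_i}(u_i)\qquad\forall i\in I,\ \forall y\in A.$$
For $j\in I\cup\{o\}$ and $0\le n\le N$, put
$$B_{j,n}:=\{x\in(r+nD)U:\ \exists y\in A_j\ \ \forall i\in I\ \ \langle v_i,x\rangle\le\langle u_i,y\rangle-n\delta\},$$
$$W:=\{x\in(r+ND)U:\ \forall i\in I\ \ \langle v_i,x\rangle\le h_{A_i}(u_i)\}.$$
The choice of $N$ gives $B_{j,N}\subset W$. Let
$$B_j':=W\cup B_{j,0}\cup\dots\cup B_{j,N-1},\qquad B_j:=\overline{\mathrm{co}}\,B_j'.$$
These sets are bounded. They are nonempty, because $B_{j,0}$ contains a lift of each point of $A_j$.

Let $j\ne k$ and $x\in B'_j$. If $x\in W$, then $x\in B_k'$. Otherwise $x\in B_{j,n}$ for some $n<N$, with an associated point $y\in A_j$. Pick $y'\in A_k$ with $\|y'-y\|<d_T(j,k)+\varepsilon$, and a lift $x'$ of $y'-y$ with $\|x'\|\le d_T(j,k)+\varepsilon$. Then $\|x'-z\|\le d_T(j,k)+2\varepsilon\le D$ and
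$$\langle v_i,x+x'-z\rangle\le\langle u_i,y'\rangle-(n+1)\delta\qquad\forall i\in I.$$
Thus $x+x'-z\in B_{k,n+1}\subset B'_k$. Taking closed convex hulls does not increase the Hausdorff distance, so by symmetry
$$d(B_j,B_k)\le d_T(j,k)+2\varepsilon\le\kappa\,d_T(j,k).$$

By construction, $h_{B_i}(v_i)\le h_{A_i}(u_i)$ for $i\in I$. Since $B_o$ contains a lift of each point of $A_o$, we also have $h_{B_o}(\sum v_i)\ge h_{A_o}(\sum u_i)$. Hence the new gain is at least $g$. Inequality (4) follows from Lemma 1.1(a) on letting $\kappa\to1$. □

**Proposition 1.3.** *For each $L<\sqrt{8e}$ there is an integer $m_0$ such that $\lambda(X)>L$ whenever $\dim X\ge m_0$. In particular, $\lambda(X)\ge\sqrt{8e}$ for every infinite dimensional $X$, and*
$$\lim_{m\to\infty}\ \inf\{\lambda(X):\dim X=m\}=\sqrt{8e}.$$

**Proof.** We may suppose $L\ge1$. By (1) and Lemma 1.1(b), some configuration in $\ell_2$ satisfies $g>Lc$. After a small perturbation, its functionals $u_i$ are linearly independent. Let $F$ be their span, and choose $\varepsilon>0$ with $g>(1+\varepsilon)Lc$.

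By Dvoretzky's theorem [1], there is $m_0$, depending only on $\dim F$ and $\varepsilon$, with the following property: if $\dim X\ge m_0$, some linear map $J:F\to X^*$ satisfies $\|u\|\le\|Ju\|\le(1+\varepsilon)\|u\|$ on $F$. Lemma 1.2 with $v_i:=Ju_i$ gives $g\le(1+\varepsilon)\lambda(X)c$, whence $\lambda(X)>L$. The upper estimate needed for the limit is contained in (1). □

We now look for norms at the other extreme. Fix integers $n\ge1$, $b\ge2$ and a real number $q>1$. For $0\le k\le n$, divide $I:=\{1,\dots,b^n\}$ into $b^k$ intervals of equal size, called the *blocks of level $k$*. Let $P_k(i)$ be the block of level $k$ containing $i$, and let $i\wedge j$ be the largest $k$ such that $P_k(i)=P_k(j)$. The truncation in the next proof is modeled on the Hilbertian example of [5, Section 5.2].

**Lemma 1.4.** *Let $\kappa>0$, $u_i\in X^*$ and $x_{j,k}\in U$ $(i,j\in I,\ 0\le k<n)$ satisfy the following conditions:*

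(a) *$\langle u_i,x_{j,k}\rangle>0$ and $\langle u_i,x_{j,k}\rangle\ge e\,q^k\big((i\wedge j)-k\big)\log q$ for all $i,j,k$;*

(b) *for $0\le k\le n$, the mean of the $u_i$ over any block of level $k$ has norm at most $\kappa q^k$.*

*Then some configuration in $X$ satisfies*
$$\frac gc\ \ge\ \frac{2e}{\kappa}\cdot\frac{n\log q}{2+n(q-1)}. \tag{5}$$

**Proof.** The blocks form a tree under inclusion, with set of leaves $I$. Put $\tau_k:=q^{-k}/(2e)$ for $k<n$ and $\tau_n:=0$. Give the length $\tau_{k-1}-\tau_k$ to the edges between levels $k-1$ and $k$. Join a root $o$ to the block of level $0$ by an edge of length $\tau_0$. With the convention $o\wedge j:=0$, we have
$$d_T(i,j)=q^{-(i\wedge j)}/e\qquad(i\in I\cup\{o\},\ j\in I,\ i\ne j).$$
By (b), the sum of the norms $\|u_a\|$ over the edges ending at level $k$ is at most $\kappa b^nq^k$. Hence
$$c\le\frac{\kappa b^n}{2e}\big(1+(n-1)(q-1)+q\big)=\frac{\kappa b^n}{2e}\big(2+n(q-1)\big).$$

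Choose $M$ such that $M\langle u_l,x_{j,k}\rangle\ge n\log q$ for all $l,j,k$. Define the compact convex sets
$$A_o:=\Big\{-\sum_{j,k}t_{j,k}x_{j,k}:\ 0\le t_{j,k}\le M\Big\},$$
$$A_i:=\{x\in A_o:\ \forall l\in I\ \ \langle u_l,x\rangle\le-(i\wedge l)\log q\}.$$
The second formula is also valid for $i=o$.

Let $x\in A_i$, let $j\in I\setminus\{i\}$, and put $k:=i\wedge j$. In a representation of $x$, replace the single coefficient $t_{j,k}$ by $\min(M,t_{j,k}+q^{-k}/e)$. This gives a point $x'\in A_o$ with $\|x'-x\|\le d_T(i,j)$.

If the new coefficient is $M$, then $x'\in A_j$, by the choice of $M$ and the positivity in (a). Otherwise, since $i\wedge l\ge\min(k,j\wedge l)$, condition (a) gives, for each $l\in I$,
$$-\langle u_l,x'\rangle\ge\Big((i\wedge l)+\max\big((j\wedge l)-k,0\big)\Big)\log q\ge(j\wedge l)\log q.$$
Again $x'\in A_j$. Taking $i=o$ shows that all the sets are nonempty. As $A_j\subset A_o$, we have obtained a configuration.

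Finally, $0\in A_o$ and $h_{A_i}(u_i)\le-n\log q$ for $i\in I$. Thus $g\ge b^nn\log q$. □

The last factor in (5) tends to $1$ along the sequence
$$q=1+1/\nu,\qquad n=\nu^2,\qquad\nu\to\infty. \tag{6}$$

Recall that $Y$ is *finitely representable* in $Z$ if, for each finite dimensional subspace $F\subset Y$ and each $\varepsilon>0$, some linear map $J:F\to Z$ satisfies $\|y\|\le\|Jy\|\le(1+\varepsilon)\|y\|$ on $F$. The space $Z$ is *superreflexive* if every Banach space finitely representable in $Z$ is reflexive. We use the following classical facts, for which see also [9, Chapters 10 and 11].

* A Banach space is superreflexive if and only if its dual is.
* A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm (Enflo [2]).
* If $Z$ is not superreflexive, then for all $m\ge1$ and $\varepsilon>0$ there are $z_0,\dots,z_m$ in its unit ball such that
$$\|z_0+\dots+z_{j-1}-z_j-\dots-z_m\|>m+1-\varepsilon\qquad(1\le j\le m) \tag{7}$$
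(James [4], Schäffer and Sundaresan [11]).

**Proposition 1.5.** *If $X$ is not superreflexive, then $\lambda(X)=2e$. More precisely, for each $L<2e$ some configuration in $X$ satisfies $g>Lc$.*

**Proof.** Fix $n,b,q$ and $0<\varepsilon<q^{-n}$. Take $z_0,\dots,z_m\in U^*$ satisfying (7), with $m=b^n$. For each $j\in I$, choose $x_j\in U$ at which the functional in (7) exceeds $m+1-\varepsilon$. Each of its $m+1$ terms is at most $1$ at $x_j$, so
$$\langle z_r,x_j\rangle>1-\varepsilon\quad(r<j),\qquad\langle z_r,x_j\rangle<-1+\varepsilon\quad(r\ge j).$$
For an interval $P=\{r+1,\dots,s\}\subset I$, put $w_P:=(z_r-z_s)/2$. Then
$$\|w_P\|\le1,\qquad|\langle w_P,x_j\rangle-1_P(j)|<\varepsilon,$$
and $w_P$ is additive with respect to partitions of $P$ into intervals.

Let $\sigma_0:=1$ and $\sigma_l:=q^l-q^{l-1}$ for $l\ge1$. Set
$$x_{j,k}:=x_j,\qquad u_i:=\frac1{1-\varepsilon q^n}\sum_{l=0}^n\sigma_lw_{P_l(i)}.$$
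We have
$$\langle u_i,x_j\rangle\ge\frac{q^{i\wedge j}-\varepsilon q^n}{1-\varepsilon q^n}\ge q^{i\wedge j}.$$
The inequality $t\ge e\log t$, with $t=q^{(i\wedge j)-k}$, yields condition (a) of Lemma 1.4.

By additivity, the mean of the functionals over the block $P=P_k(i)$ equals
$$\frac1{1-\varepsilon q^n}\Big(\sum_{l\le k}\sigma_lw_{P_l(i)}+\sum_{l>k}\sigma_lb^{k-l}w_P\Big).$$
Hence condition (b) holds with $\kappa=(1+q^n/b)/(1-\varepsilon q^n)$. For fixed $n$ and $q$, this number is arbitrarily close to $1$ when $b$ is large and $\varepsilon$ is small. The result follows from (5), (6), Lemma 1.1(a) and (1). □

For the converse we follow Kovalev's proof of the Hilbertian upper estimate [5, Section 4]. The martingale, the comparison between two levels and the use of Hardy's inequality come from there. What changes is the average which is used, and the replacement of orthogonality by smoothness. We give the whole argument.

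If $X$ is uniformly convex, then $X$ is reflexive and $X^*$ is uniformly smooth. The space $Z:=L_2(]0,\infty[;X^*)$ is then uniformly smooth too [7, Section 1.e]. This means that
$$\rho(t):=\sup\Big\{\tfrac12\big(\|y+z\|+\|y-z\|\big)-1:\ y,z\in Z,\ \|y\|=1,\ \|z\|\le t\Big\}$$
satisfies $\rho(t)/t\to0$ as $t\to0_+$.

**Proposition 1.6.** *If $X$ is uniformly convex, then $\lambda(X)<2e$. More precisely,*
$$\lambda(X)\le2e\,\frac{1+2\rho(4\beta)}{1+\beta}\qquad\forall\beta\in\,]0,1]. \tag{8}$$

**Proof.** Let $L$ be the right-hand side of (8). By Lemma 1.1(b), it suffices to prove $g\le Lc$ for every configuration. By continuity, we may assume that all $u_a$ are nonzero. Since
$$g=\sup_{w\in A_o}\Big(-\sum_ih_{A_i-w}(u_i)\Big),$$
it is enough to assume $0\in A_o$ and to show that $\gamma:=-\sum_ih_{A_i}(u_i)\le Lc$.

Give the edge $a$ the electrical resistance $\ell_a/\|u_a\|$. Keep the leaves in $I$ at potential $0$, and let a unit current enter at $o$. At each vertex the current divides in proportion to the effective conductances of the branches. Thus the current $\mu_a$ through each edge is positive, and the currents $\mu_i$ reaching the leaves form a probability $\mu$ on $I$. The potential drops by $\ell_a\mu_a/\|u_a\|$ along $a$. Let $s_0$ be the potential of $o$.

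For $0<s\le s_0$, the path from $o$ to $i$ contains exactly one edge $a=a(i,s)$ whose end potentials $p<p'$ satisfy $p<s\le p'$. Let $\mathcal P_s$ be the partition of $I$ according to this edge, and put $\xi_s(i):=u_a/\mu_a$. The partitions become finer as $s$ decreases, and $\xi_s$ is the conditional expectation of $i\mapsto u_i/\mu_i$ with respect to $\mathcal P_s$. Put $\xi_s:=0$ for $s>s_0$, and write $\|\cdot\|_2$ for norms in $L_2(\mu)$. Summing the contributions of the edges, we get
$$\int_0^\infty\|\xi_s\|_2^2\,ds=\sum_a\mu_a\frac{\|u_a\|^2}{\mu_a^2}\cdot\frac{\ell_a\mu_a}{\|u_a\|}=c. \tag{9}$$

Let $D_s(i):=\int_0^s\|\xi_t(i)\|\,dt$. The interval of potentials of an edge $a$ on the path to $i$ contributes exactly $\ell_a$ to this integral. Therefore $d_T(i,j)\le D_s(i)+D_s(j)$ when $i,j$ lie in the same atom of $\mathcal P_s$, and $d_T(o,j)=D_s(j)$ when $s>s_0$. Hardy's inequality and (9) give
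$$\int_0^\infty s^{-2}\|D_s\|_2^2\,ds\le4c. \tag{10}$$

Set
$$\Psi(s):=-\sum_i\mu_ih_{A_i}(\xi_s(i)),\qquad\zeta_s:=(1-\beta)\xi_{s/e^2}+\beta\xi_{s/e^4}.$$
We claim that, for every $s>0$,
$$(1-\beta)\Psi(s/e^2)+\beta\Psi(s/e^4)-\Psi(s)\le2\|D_s\|_2\|\zeta_s\|_2. \tag{11}$$
By sublinearity, the sum of the first two terms is at most $-\sum_j\mu_jh_{A_j}(\zeta_s(j))$.

Suppose first that $s\le s_0$. Let $i,j$ be random leaves of law $\mu$ which lie in the same atom of $\mathcal P_s$ and are independent given this atom. Then $\mathbb E[\zeta_s(j)\mid i]=\xi_s(i)$. Jensen's inequality yields
$$-\Psi(s)\le\mathbb E\,h_{A_i}(\zeta_s(j))\le\mathbb E\,h_{A_j}(\zeta_s(j))+\mathbb E\big[(D_s(i)+D_s(j))\|\zeta_s(j)\|\big],$$
and (11) follows from the Cauchy–Schwarz inequality. If $s>s_0$, then $\Psi(s)=0$, and (11) follows from
$$0\le h_{A_o}(\zeta_s(j))\le h_{A_j}(\zeta_s(j))+D_s(j)\|\zeta_s(j)\|.$$

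The step function $\Psi$ equals $\gamma$ near $0$ and vanishes near infinity. Hence, for $0<\theta<1$,
$$\int_0^\infty\big(\Psi(\theta s)-\Psi(s)\big)\frac{ds}s=\gamma\log\frac1\theta .$$
Integrating (11) against $ds/s$ and using (10), we obtain
$$(2+2\beta)\gamma\le4\sqrt c\,\|\zeta\|. \tag{12}$$
Here the norm is that of $L_2(ds\otimes\mu;X^*)$, a space isometric to $Z$.

Write $\zeta=y+z$, where $y_s:=\xi_{s/e^2}$ and $z_s:=\beta(\xi_{s/e^4}-\xi_{s/e^2})$. By (9),
$$\|y\|=e\sqrt c,\qquad\|z\|\le\beta(e^2+e)\sqrt c\le4\beta\|y\|.$$
For each $s$, either $y_s=0$ or $y_s$ is a conditional expectation of $y_s-z_s$. Thus $\|y-z\|\ge\|y\|$, and
$$\|\zeta\|\le2\|y\|\big(1+\rho(4\beta)\big)-\|y-z\|\le e\sqrt c\,\big(1+2\rho(4\beta)\big).$$
Together with (12), this proves (8). Since $2\rho(4\beta)<\beta$ for small $\beta$, we get $\lambda(X)<2e$. □

**Corollary 1.7.** *A Banach space is superreflexive if and only if $\lambda<2e$ for one of its equivalent norms.*

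**Proof.** Superreflexivity is invariant under renorming, so the assertion follows from Propositions 1.5 and 1.6 and Enflo's theorem. □

The renorming cannot be omitted, even for a space which is close to a Hilbert space.

**Proposition 1.8.** *Let $|\cdot|$ be the usual norm of $\ell_2$. There is a norm $\|\cdot\|$ on $\ell_2$, with $\|\cdot\|\le|\cdot|\le\sqrt{e/2}\,\|\cdot\|$, for which $\lambda=2e$. The factor $\sqrt{e/2}$ cannot be lowered. The set of values of $\lambda$ on the equivalent norms of $\ell_2$ is $[\sqrt{8e},2e]$.*

**Proof.** We use the profile of [5, Section 5.2], normalized as
$$\psi(t):=t/2\quad(0\le t\le e),\qquad\psi(t):=(e/2)\log t\quad(t\ge e).$$
It satisfies $(e/2)\log t\le\psi(t)\le\sqrt t$ for $t>0$, and $\int_0^\infty\psi'(t)^2dt=e/2$. The functions $\psi_k(t):=q^k\psi(q^{-2k}t)$ also satisfy $\psi_k(t)\le\sqrt t$ and $\int_0^\infty\psi_k'(t)^2dt=e/2$.

Given $n,b,q$, take orthonormal vectors $f_P$ indexed by the blocks. Put $t_{-1}:=0$, and for $l\ge 0$ put $t_l:=q^{2l}$ and $\sigma_l:=(t_l-t_{l-1})^{1/2}$. Define
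$$u_i:=\sum_{l=0}^n\sigma_lf_{P_l(i)},\qquad x_{j,k}:=\sum_{l=0}^n\frac{\psi_k(t_l)-\psi_k(t_{l-1})}{\sigma_l}f_{P_l(j)}.$$
Then $\langle u_i,x_{j,k}\rangle=\psi_k(t_{i\wedge j})$, which gives condition (a) of Lemma 1.4. The Cauchy–Schwarz inequality on each interval $[t_{l-1},t_l]$ gives $|x_{j,k}|^2\le e/2$.

Carry out this construction in mutually orthogonal subspaces of $\ell_2$, one for each term of (6), choosing $b$ so that $q^n/\sqrt b\to0$. Let the unit ball of $\|\cdot\|$ be the closed convex hull of the Euclidean ball and of all the vectors $\pm x_{j,k}$. The stated inequalities between the norms hold. The new dual norm of $u$ is the supremum of $|u|$ and of the numbers $|\langle u,x_{j,k}\rangle|$.

The mean of the functionals over $P_k(i)$ is $u'+u''$, where
$$u':=\sum_{l\le k}\sigma_lf_{P_l(i)},\qquad|u''|^2=\sum_{l>k}\sigma_l^2b^{k-l}\le q^{2n}/b.$$
We have $|u'|=q^k$. For a vector $x_{j,k'}$ of the same subspace,
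$$0\le\langle u',x_{j,k'}\rangle=\psi_{k'}(t_{\min(k,i\wedge j)})\le q^k,$$
and $u'$ vanishes on the other subspaces. So the new dual norm of $u'$ is $q^k$, and condition (b) holds with $\kappa=1+2q^n/\sqrt b$. By (5), (6) and (1), the new norm has $\lambda=2e$.

Since $2e=\sqrt{e/2}\cdot\sqrt{8e}$, relations (1) and (2) show that the factor is optimal. By (2), $\lambda$ is continuous along the path of norms $(1-t)|\cdot|+t\|\cdot\|$, so it takes every value in $[\sqrt{8e},2e]$. Other values are excluded by (1) and Proposition 1.3. □

Lemma 1.2 also yields a general comparison principle.

**Corollary 1.9.** *Let $X$ be infinite dimensional, and let $Y$ be a nonzero Banach space such that $Y^*$ is finitely representable in $X^*$. Then $\lambda(Y)\le\lambda(X)$. This applies in particular to every nonzero quotient $Y$ of $X$.*

**Proof.** If $Y$ is not reflexive, then $X^*$, and hence $X$, is not superreflexive. In that case $\lambda(X)=2e\ge\lambda(Y)$.

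Suppose that $Y$ is reflexive. Consider a configuration in $Y$ and a number $\varepsilon>0$. Let $F$ be the span of the $u_i$, and let $J:F\to X^*$ be linear with $\|u\|\le\|Ju\|\le(1+\varepsilon)\|u\|$. Choose a finite dimensional subspace $X_0\subset X$ such that $\|v\|\le(1+\varepsilon)\|v|_{X_0}\|$ for all $v\in J(F)$. Take linearly independent functionals $w_i\in\varepsilon U^*$ vanishing on $X_0$, and put
$$v_i:=(1+\varepsilon)Ju_i+w_i.$$
Restriction to $X_0$ shows that (3) holds. If $\sum t_iv_i=0$, then $\sum t_iu_i=0$ by (3), so $\sum t_iw_i=0$ and $t=0$. Thus (4) applies. Letting $\varepsilon\to0$ gives $g\le\lambda(X)c$, and Lemma 1.1(b) concludes the proof. □

## 2. Applications

We first show that the lower estimates persist when the sets must lie in a given convex set. For subsets of a Hilbert space, the bound $\sqrt{8e}$ is in [5, Theorem 1.2]. A metric space $\mathcal F$ is an *absolute $L$-Lipschitz retract* if every nonexpansive map from a subset of a metric space into $\mathcal F$ has an extension of rate $L$.

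**Proposition 2.1.** *Let $C$ be an infinite dimensional closed convex subset of a Banach space, and let $X$ be the closed linear span of $C-C$. Let $\mathcal F$ be the family of nonempty closed bounded convex subsets of $C$, or the family of nonempty compact convex subsets of $C$. If $\mathcal F$ is an absolute $L$-Lipschitz retract, then $L\ge\lambda(X)\ge\sqrt{8e}$. In particular, $L\ge2e$ if $X$ is not superreflexive.*

**Proof.** We may assume $0\in C$. Let $1\le L'<\lambda(X)$. By Lemma 1.1(b) if $X$ is reflexive, and by Proposition 1.5 otherwise, some configuration in $X$ satisfies $g>L'c$. We may take its functionals $u_i$ linearly independent.

Given $\kappa>1$, there is a subspace $X_0$, spanned by finitely many points of $C$, such that $\|u\|\le\kappa\|u|_{X_0}\|$ on the span of the $u_i$. Lemma 1.2, applied with $v_i:=\kappa u_i|_{X_0}$, gives compact convex sets $B_j\subset X_0$. The triple $(\kappa T,(\kappa u_i),(B_j))$ is then a configuration in $X$ with gain at least $g$ and cost $\kappa^2c$.

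The set $C\cap X_0$ has nonempty interior in $X_0$. After translating the $B_j$, and shrinking them and the tree by the same factor, we may therefore assume that all the $B_j$ belong to $\mathcal F$. This does not change the ratio of gain to cost. The argument recalled after Lemma 1.1 gives $g\le L\kappa^2c$. Letting $\kappa\to1$ and $L'\to\lambda(X)$, we get $L\ge\lambda(X)$. The other assertions follow from Propositions 1.3 and 1.5. □

Our second application concerns the Minkowski difference $C\overset{*}{-}D:=\{x:x+D\subset C\}$. Write $A\oplus D$ for the closure of $A+D$. For $A,D\in\mathcal C(X)$ one has the cancellation rule $(A\oplus D)\overset{*}{-}D=A$.

The difference may be empty, and it may be discontinuous on the set of pairs for which it is nonempty. For example, in the Euclidean plane let
$$C:=[-2,2]\times[-1,1],\qquad C_t:=\mathrm{co}(U\cup tC)\quad(0<t<1).$$
Then $C_t\to C$ as $t\to1$, but $C_t\overset{*}{-}U=\{0\}$, whereas $C\overset{*}{-}U=[-1,1]\times\{0\}$. Since the support function of $C\overset{*}{-}D$ is $(h_C-h_D)^{**}$ [8, Lemma 2.5], the biconjugacy has the same defect.

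If only the cancellation rule is retained, the infimum of the possible global rates is exactly $\lambda(X)$. This remains so when the only set to be subtracted is the unit ball.

**Proposition 2.2.** *For every nonzero Banach space $X$, each of the following numbers equals $\lambda(X)$:*

(a) *the infimum of the $L$ for which some map $\Delta:\mathcal C(X)^2\to\mathcal C(X)$ satisfies, for all its arguments,*
$$\Delta(A\oplus D,D)=A,\qquad d\big(\Delta(C,D),\Delta(C',D')\big)\le L\big(d(C,C')+d(D,D')\big);$$

(b) *the infimum of the Lipschitz rates of the maps $E:\mathcal C(X)\to\mathcal C(X)$ such that $E(A\oplus U)=A$ for all $A\in\mathcal C(X)$.*

**Proof.** A retraction $R:H\to\Sigma$ of rate $L$ gives a map $\Delta$ as in (a), through $h_{\Delta(C,D)}:=R(h_C-h_D)$. Such a $\Delta$ gives the map $E:=\Delta(\cdot,U)$, of rate $L$. It remains to construct a retraction from a map $E$ of rate $L$.

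For $f\in H$ with $\|f\|\le1/2$, let $\Gamma(f)$ be the closed convex hull of the union of the sets
$$A+(1-\|f-h_A\|)U,\qquad A\in\mathcal C(X),\ A\subset\tfrac12U.$$
On the unit sphere of $X^*$, its support function is $1+\sup_A(h_A-\|f-h_A\|)$. Hence $\Gamma$ is nonexpansive, and $\Gamma(h_A)=A\oplus U$ for $A\subset\frac12U$.

For $t>0$ and $\|f\|\le t$, put
$$R_t(f):=2t\,h_{E(\Gamma(f/(2t)))}.$$
The map $R_t$ has rate $L$ and fixes the elements of $\Sigma$ in its domain. In particular, $\|R_t(f)\|\le L\|f\|$. Moreover, $R_t(f)$ is continuous in $t$.

Given $N>1$, set $R(0):=0$ and
$$R(f):=\frac1{\log N}\int_{\|f\|}^{N\|f\|}R_t(f)\,\frac{dt}t\qquad(f\ne0).$$
Since $\Sigma$ is closed and convex, $R$ is a retraction onto $\Sigma$. It satisfies $\|R(f)\|\le L\|f\|$. If $0<r:=\|f\|\le r':=\|f'\|$, then
$$(\log N)\big(R(f)-R(f')\big)=\int_{r'}^{Nr'}\big(R_t(f)-R_t(f')\big)\frac{dt}t+\int_r^{r'}\big(R_t(f)-R_{Nt}(f)\big)\frac{dt}t.$$
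The first integral has norm at most $L\|f-f'\|\log N$. The second has norm at most $2Lr\log(r'/r)\le2L\|f-f'\|$. Thus $\lambda(X)\le L(1+2/\log N)$, and we let $N\to\infty$. □

Combining this with Propositions 1.3, 1.5 and 1.6, we obtain the following statement.

**Corollary 2.3.** *Let $E:\mathcal C(X)\to\mathcal C(X)$ be Lipschitzian and satisfy $E(A\oplus U)=A$ for all $A\in\mathcal C(X)$. Its rate is at least $\sqrt{8e}$ if $X$ is infinite dimensional, and at least $2e$ if $X$ is not superreflexive. If $X$ is uniformly convex, there is such a map with rate less than $2e$.*

**Remark.** For $X=\ell_1$ or $X=c_0$, the vectors $x_j$ in the proof of Proposition 1.5 can be chosen finitely supported. Restricting the functionals to a subspace which contains the sets leaves the gain unchanged and does not increase the cost. Therefore $\lambda(\ell_1^m)$ and $\lambda(\ell_\infty^m)$ tend to $2e$ as $m\to\infty$. So these two norms are asymptotically the least favorable ones, while the Euclidean norm is asymptotically the most favorable. For $1<p<\infty$, the results above give $\sqrt{8e}\le\lambda(\ell_p)=\lambda(L_p[0,1])<2e$. We have not determined this value for $p\ne2$.
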